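# A Simpler Proof of Linear-Size Certified Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry breaking adds clauses that do not follow from the input formula, so a certifying solver has to justify them separately. Anders et al. (2026) extended the VeriPB proof system to orders with auxiliary variables and proved two bounds. The lexicographic order on $n$ variables can be defined by a proof of size $O(n)$. The lex-leader clauses for a syntactic symmetry that moves $k$ of these variables, and no others, then have a proof of size $O(k)$. Both proofs can be checked in time $O(n)$, counting the propagations needed and not the test that the given map is a symmetry. We give a shorter proof of these results, with the same rules, clauses and cost model. A single carry comparator serves as both the order and the symmetry-breaking circuit. Reflexivity, transitivity and the two order goals of the dominance rule then become instances of one lemma, proved by adding constraints position by position and running unit propagation once.

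## 1 Introduction

A standard way to exploit a symmetry $\sigma$ of a formula is to search only among assignments with $\vec x\preceq_{\mathrm{lex}}\sigma(\vec x)$ (Crawford et al. 1996). This *lex-leader* constraint can be expressed with three clauses per moved variable (Devriendt et al. 2016). Since the clauses may remove solutions, certifying them takes more than implicational reasoning.

Bogaerts et al. (2023) certified them with a dominance rule, writing the order as one inequality with exponentially large coefficients. Anders et al. (2026) avoided these coefficients by letting a circuit with auxiliary variables specify the order. Their Theorems 1 and 2, in Appendix C of the extended version, give proofs of size $O(n)$ for defining the order and of size $O(k)$ for each symmetry that moves $k$ variables. Later work on orbitopal fixing (Anders, Codel, and Heule 2026) does without dominance, but it derives unit clauses rather than lex-leader constraints. We know of no other proof of the two theorems.

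The circuit of Anders et al. compares *prefixes*, using two interacting sequences of auxiliary variables. Each proof obligation gets its own argument. Transitivity takes a backward induction followed by a simultaneous forward induction. For the dominance rule, the specification is rewritten over the support of the symmetry, and ten families of intermediate constraints are derived to relate it to a second circuit.

In this work, we compare *suffixes* instead. This takes one auxiliary variable per position and only one shape of inequality,
$$2\bar p+q+\bar u+v\ge 2 .$$
Every obligation about the order now asks us to refute a cycle of comparisons, at least one of which is strict. When the inequalities at one position are added around the cycle, the compared variables cancel, and unit propagation refutes what remains. Moreover, each lex-leader clause is an immediate consequence of one of the inequalities. The table shows the effect. Its last row refers to the symmetry $\tau$ in Appendix D of Anders et al., where $n=k=6$.

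| | Anders et al. | This paper |
|---|---|---|
| Auxiliary variables of the order | $2n-1$ | $n$ |
| Circuit constraints per symmetry | $4k-2$ | $2k$ |
| Arguments for the four order obligations | four | one |
| Specification rewritten over the support | yes | no |
| Steps inside the dominance rule for $\tau$ | 98 | 14 |

The comparator itself is not new. It is the carry chain of binary subtraction, known in constraint programming as Harvey's encoding of lexicographic order (Frisch et al. 2006; Elgabou and Frisch 2014). Kołodziejczyk and Thapen (2024) also use carry bits to handle this order in cutting planes, and Gocht and Nordström (2021) introduce adders by redundance and sum their constraints. From Anders et al. we keep the outer plan: define a circuit on the support, derive its output by dominance, and let propagation cross the fixed positions. Our contribution is the common argument for the four obligations, together with reading the clauses directly off the same comparator.

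Section 2 fixes the rules and the cost model. Section 3 proves two lemmas about comparators, from which Section 4 deduces the theorems, and Section 5 concludes. Appendix A, which the main proof does not need, shows that Theorem 2 also holds when the order has been loaded in the encoding of Anders et al. We use the definitions of their paper but none of its lemmas.

## 2 Preliminaries

Variables take values in $\{0,1\}$, and a *literal* is a variable $x$ or its negation $\bar x=1-x$. A *constraint* is an integer linear inequality over literals, always read with like terms collected. The negation of $W\ge A$ is $W\le A-1$. A *witness* $\omega$ maps variables to literals or constants, and $G{\restriction_\omega}$ is the result of applying it to $G$.

### 2.1 The VeriPB Proof System

Under a partial assignment, a constraint is in *conflict* if no extension satisfies it. Otherwise it *propagates* every literal that is true in all extensions satisfying it. For a linear inequality this is the usual slack test. A *reverse unit propagation (RUP)* step derives $C$ if the premises and $\neg C$ propagate to a conflict. The step states only $C$ and, optionally, *hints* naming the premises to use.

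We write $G\vdash C$ for derivability by cutting planes and RUP steps. From cutting planes we need only addition and the axioms $\ell\ge0$ for literals $\ell$. As usual in VeriPB, a proof goal may be established by assuming its negation and deriving the contradiction $\bot$.

The system of Anders et al. (2026) maintains a *core set* $\mathcal C$, initially the input formula, and a *derived set* $\mathcal D$, from which constraints can be deleted freely.

**Orders.** An order consists of formulas $\mathcal S(\vec u,\vec v,\vec a)$ and $\mathcal O(\vec u,\vec v,\vec a)$, whose *auxiliary variables* $\vec a$ occur nowhere else. It relates $\vec u$ to $\vec v$ if some value of $\vec a$ satisfies both formulas. Our $\mathcal O$ will depend only on $\vec a$. The *specification* $\mathcal S$ must be derived from the empty formula by the redundance rule below, with no order loaded and with witnesses that change only $\vec a$. One must also prove reflexivity and transitivity:
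$$\mathcal S(\vec u,\vec u,\vec a)\vdash\mathcal O(\vec a),\tag{1}$$
$$\mathcal S(\vec u,\vec v,\vec a)\cup\mathcal S(\vec v,\vec w,\vec b)\cup\mathcal S(\vec u,\vec w,\vec c)\cup\mathcal O(\vec a)\cup\mathcal O(\vec b)\vdash\mathcal O(\vec c).\tag{2}$$
The order can then be *loaded* on variables $\vec x=x_1,\dots,x_n$.

**Proof rules.** Let the constraint $C$ and the witness $\omega$ mention no auxiliary variable, and put $G=\mathcal C\cup\mathcal D\cup\{\neg C\}$. The *redundance rule* adds $C$ to $\mathcal D$ given
$$G\cup\mathcal S(\vec x{\restriction_\omega},\vec x,\vec a)\vdash(\mathcal C\cup\mathcal D\cup\{C\}){\restriction_\omega}\cup\mathcal O(\vec a).$$
The *dominance rule* adds $C$ to $\mathcal D$ given
$$G\cup\mathcal S(\vec x{\restriction_\omega},\vec x,\vec a)\vdash\mathcal C{\restriction_\omega}\cup\mathcal O(\vec a),\tag{3}$$
$$G\cup\mathcal S(\vec x,\vec x{\restriction_\omega},\vec a)\cup\mathcal O(\vec a)\vdash\bot.\tag{4}$$
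Anders et al. prove these rules sound. The theorems below assert that short derivations exist, so their proofs do not depend on this fact.

**Costs.** We use the accounting of their analysis.

- A variable name or constraint identifier has unit size.
- Checking a RUP step costs the propagations needed to reach its conflict.
- Goals that are already premises are not charged. This covers constraints untouched by the witness, and the goals $\mathcal C{\restriction_\omega}$ when $\mathcal C{\restriction_\omega}=\mathcal C$.
- If a redundance witness fixes $\vec x$, the checker skips the order goal, which is an instance of (1), and does not load the specification.

### 2.2 Symmetry Breaking

A *symmetry* of $\mathcal C$ is a permutation $\sigma$ of the literals that commutes with negation and satisfies $\mathcal C{\restriction_\sigma}=\mathcal C$. Its *support* is the set of variables it moves. As in the work of Anders et al., the order is loaded on a list $\vec x$ that contains the support. Write the support as $x_{i_1},\dots,x_{i_k}$, where $i_1<\dots<i_k$ and $k\ge1$, and put $y_i=\sigma(x_i)$.

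The *symmetry-breaking clauses* use fresh variables $s_1,\dots,s_{k-1}$ and read
$$
\begin{aligned}
\bar s_{j-1}+s_j+\bar x_{i_j}&\ge1 &&(1\le j<k),\\
\bar s_{j-1}+s_j+y_{i_j}&\ge1 &&(1\le j<k),\\
\bar s_{j-1}+\bar x_{i_j}+y_{i_j}&\ge1 &&(1\le j\le k),
\end{aligned}\tag{5}
$$
where the term $\bar s_0$ is omitted.

## 3 Comparing with Carry Chains

For literals or constants $p,q,u,v$, the *link* $L(p,q;u,v)$ is the constraint
$$2\bar p+q+\bar u+v\ge2 .$$
It says that if $p$ holds, then so do at least two of $q,\bar u,v$. We call the link *idle* if $p$ is identical to $q$ and $u$ is identical to $v$. An idle link reduces to the trivial constraint $\bar p\ge0$.

**Definition 1.** Let $\vec u,\vec v$ be lists of $n$ literals, and let $\vec p=p_0,\dots,p_n$ be a list of literals or constants. The *chain from $\vec u$ to $\vec v$* along $\vec p$ is
$$K(\vec u,\vec v,\vec p)=\{L(p_{i-1},p_i;u_i,v_i):1\le i\le n\}.$$
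Its *head* is $p_0$ and its *tail* is $p_n$. For distinct variables $a_0,\dots,a_{n-1}$ not occurring in $\vec u,\vec v$, and the constant $a_n=1$, the *comparator* is
$$\mathcal S(\vec u,\vec v,\vec a)=K(\vec u,\vec v,\vec a)\cup K(\vec v,\vec u,1-\vec a),$$
where $1-\vec a$ is the list $\bar a_0,\dots,\bar a_n$.

A comparator thus consists of a *forward* chain with head $a_0$ and tail $1$, and a *backward* chain with head $\bar a_0$ and tail $0$. Informally, a chain with a true head says that its first list is at most its second, and a tail of $0$ makes the comparison strict.

**Lemma 1.**

1. Every assignment to the variables of $\vec u,\vec v$ extends uniquely to a solution of $\mathcal S(\vec u,\vec v,\vec a)$. In this solution, $a_0=1$ if and only if $\vec u\preceq_{\mathrm{lex}}\vec v$.
2. If $a_0,\dots,a_{n-1}$ are fresh, the comparator can be derived by $2n$ redundance steps. Each has constant size and checking time, and its witness changes only one of these variables.

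*Proof.* With $W_i=a_i+\bar u_i+v_i$, the two links at position $i$ are
$$2a_{i-1}\le W_i\qquad\text{and}\qquad W_i\le2a_{i-1}+1.\tag{6}$$
They say that $a_{i-1}=\lfloor W_i/2\rfloor$. This value is $1$ if $u_i<v_i$, is $0$ if $u_i>v_i$, and is $a_i$ if $u_i=v_i$. So the first position where the lists differ decides $a_0$, and $a_0=a_n=1$ if there is no such position. This proves part 1.

For part 2, take $i=n,\dots,1$ in turn. Add the left constraint of (6) with witness $a_{i-1}\mapsto0$, and then the right one with witness $a_{i-1}\mapsto1$. Before these two steps, $a_{i-1}$ occurs neither in a constraint nor in the loaded order. Hence the only goal of the first step is $0\le W_i$, and the goals of the second are $W_i\le3$ and $2\le W_i$. The bounds $0\le W_i\le3$ are sums of literal axioms. The last goal follows from the negated constraint $W_i\ge2a_{i-1}+2$ and the axiom $a_{i-1}\ge0$. ∎

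The next lemma refutes a cycle of comparisons that contains a strict one.

**Lemma 2 (Cycle lemma).** Let $\vec u^{\,1},\dots,\vec u^{\,m}$ be lists of $n$ literals, and let $\vec u^{\,m+1}=\vec u^{\,1}$. Suppose that for $r=1,\dots,m$ the premises contain $p^r_0\ge1$ and all non-idle links of a chain $K(\vec u^{\,r},\vec u^{\,r+1},\vec p^{\,r})$. Suppose also that some tail $p^r_n$ is the constant $0$. Then $\bot$ can be derived by

- one sum of at most $m$ links for each position at which two or more chains are non-idle, followed by
- one RUP step without hints, needing at most $m(n+1)$ propagations.

*Proof.* Let $R_i$ be the set of indices $r$ whose link at position $i$ is not idle. Telescoping gives the identity
$$\sum_{r=1}^m\bigl(\bar u^r_i+u^{r+1}_i\bigr)=m .$$
Each term with $r\notin R_i$ equals $1$, so the terms with $r\in R_i$ add up to $|R_i|$. The sum of the non-idle links at position $i$ is therefore
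$$\sum_{r\in R_i}\bigl(2\bar p^{\,r}_{i-1}+p^r_i\bigr)\ge|R_i|.\tag{7}$$
We derive (7) when $|R_i|\ge2$. Otherwise it is already a premise or is trivial.

Now run unit propagation. The unit premises make all heads true. Suppose that all $p^r_{i-1}$ are true. Then (7) is either in conflict or propagates $p^r_i$ for every $r\in R_i$. For $r\notin R_i$ we have $p^r_i=p^r_{i-1}$, which is already true. Without a conflict, all tails would therefore become true. Since one tail is $0$, a conflict occurs. Only the literals $p^r_i$ have been used. ∎

## 4 Efficient Proof Logging

### 4.1 Defining the Lexicographic Order

We take the comparator as the specification and set $\mathcal O(\vec a)=\{a_0\ge1\}$. By Lemma 1, this is a valid specification and the relation it defines is $\preceq_{\mathrm{lex}}$. It remains to derive (1) and (2).

**Lemma 3.** Reflexivity follows by one RUP step. Transitivity follows by $n$ sums of three links and one RUP step. Each RUP step needs $O(n)$ propagations.

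*Proof.* In (1), the negated goal is $\bar a_0\ge1$. Apply Lemma 2 to the single chain $K(\vec u,\vec u,1-\vec a)$, whose tail is $0$.

In (2), we have $a_0\ge1$, $b_0\ge1$ and the negated goal $\bar c_0\ge1$. Apply Lemma 2 to
$$K(\vec u,\vec v,\vec a),\qquad K(\vec v,\vec w,\vec b),\qquad K(\vec w,\vec u,1-\vec c),$$
the last of which has tail $0$. ∎

Links have constant size, so Lemmas 1 and 3 prove the first theorem.

**Theorem 1.** In the system and cost model of Section 2.1, the lexicographic order on $n$ variables can be defined, and proved reflexive and transitive, by a proof of size $O(n)$ that can be checked in time $O(n)$.

### 4.2 Deriving the Symmetry-Breaking Clauses

Let this order be loaded on $\vec x$, and let $\sigma$ and $\vec y$ be as in Section 2.2. We define a comparator on the support, derive its output by dominance, and read off the clauses.

**Defining a circuit.** Take fresh variables $s_0,\dots,s_{k-1}$ and put $s_k=1$. By Lemma 1, $2k$ redundance steps give the comparator of $(x_{i_1},\dots,x_{i_k})$ and $(y_{i_1},\dots,y_{i_k})$. Its links, for $1\le j\le k$, are
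$$2\bar s_{j-1}+s_j+\bar x_{i_j}+y_{i_j}\ge2,\tag{8}$$
$$2s_{j-1}+\bar s_j+\bar y_{i_j}+x_{i_j}\ge2.\tag{9}$$

**Lemma 4.** The dominance rule with witness $\sigma$ derives $s_0\ge1$. Each of (3) and (4) takes $k$ sums of two links and one RUP step with $O(n)$ propagations.

*Proof.* The goals $\mathcal C{\restriction_\sigma}=\mathcal C$ are premises, and both subproofs may use $\bar s_0\ge1$.

Put $i_0=0$ and $i_{k+1}=n+1$, and let $q_i$ stand for $\bar s_j$ whenever $i_j\le i<i_{j+1}$. The chain $K(\vec y,\vec x,\vec q)$ has head $\bar s_0$ and tail $\bar s_k=0$. Its link at position $i_j$ is (9). At every other position it is idle, because there $y_i=x_i$ and $q_{i-1}=q_i$.

Each subproof supplies a chain from $\vec x$ to $\vec y$ whose head is assumed true:

- In (3), the specification $\mathcal S(\vec y,\vec x,\vec a)$ contains $K(\vec x,\vec y,1-\vec a)$, and the negated goal is $\bar a_0\ge1$.
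- In (4), the specification $\mathcal S(\vec x,\vec y,\vec a)$ contains $K(\vec x,\vec y,\vec a)$, and $a_0\ge1$ is a premise.

In both cases Lemma 2 applies with $m=2$. Both chains are non-idle only at the $k$ positions $i_j$. ∎

**Lemma 5.** Each clause in (5) follows from $s_0\ge1$ and one link (8) by a RUP step with these two hints.

*Proof.* Negate a clause with index $j$. Then $s_{j-1}$ is true, by the negation if $j>1$ and by $s_0\ge1$ if $j=1$. Also, two of the three terms $s_j,\bar x_{i_j},y_{i_j}$ are false. The left side of (8) is thus at most $1$, which is a conflict. ∎

The whole derivation consists of $2k$ redundance steps, one dominance step with a witness of size $O(k)$ and $2k+2$ inner steps, and $3k-2$ steps for the clauses. Apart from that witness, each step has constant size. Checking takes time $O(k)$, plus $O(n)$ for loading two specifications and for the two RUP steps of Lemma 4. Afterwards (8), (9) and $s_0\ge1$ may be deleted, leaving exactly (5). This proves the second theorem.

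**Theorem 2.** Let the lexicographic order be loaded on $n$ variables. Let $\sigma$ be a symmetry of the core set (the input formula) whose support consists of $k$ of these variables. In the system and cost model of Section 2.1, the clauses (5) can be derived by a proof of size $O(k)$ that can be checked in time $O(n)$.

The derivation assumes nothing about $\mathcal D$ and leaves $\mathcal C$ unchanged, so it can be repeated for any number of symmetries. It covers symmetries with $\sigma(x)=\bar x$, since Lemma 2 does not require the compared literals to have distinct variables. Given the support in order, the proof can be written in time $O(k)$, because the identifiers of the links to be added are computed directly from $j$ and $i_j$.

**Remark 1.** The RUP steps of Lemma 4 use only constraints introduced within the dominance step, and these have total size $O(n)$. A checker that propagates on them first therefore spends time $O(n)$ on both steps, in whatever order it visits them.

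**Example.** Let $n=3$ and let $\sigma$ swap $x_1$ and $x_3$. The proof of (4) writes down the two sums in the last column.

| $i$ | Link from the order | Link from the circuit | Sum |
|---|---|---|---|
| 1 | $2\bar a_0+a_1+\bar x_1+x_3\ge2$ | $2s_0+\bar s_1+\bar x_3+x_1\ge2$ | $2\bar a_0+2s_0+a_1+\bar s_1\ge2$ |
| 2 | $2\bar a_1+a_2\ge1$ | idle | not needed |
| 3 | $2\bar a_2+\bar x_3+x_1\ge1$ | $2s_1+\bar x_1+x_3\ge2$ | $2\bar a_2+2s_1\ge1$ |

From $a_0$ and $\bar s_0$, the first sum propagates $a_1$ and $\bar s_1$. The middle link propagates $a_2$, and the last sum is in conflict.

## 5 Concluding Remarks

We have reproved the bounds of Anders et al. (2026) from one inequality and one refutation of cycles. The variable $s_j$ in the lex-leader clauses is usually read as "the first $j$ positions agree". The same clauses also hold when it is read as "the positions after $j$ compare correctly", and under this reading the order obligations reduce to telescoping sums.

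The asymptotic bounds are unchanged. We have not implemented the derivations, so their effect on running times in practice remains to be measured. Checking a symmetry may still visit all $n$ positions of the order, and our argument does not remove this dependence.

## Appendix A: Using the Prefix Encoding of the Order

The encoding of the order is chosen in the proof of Theorem 1, and ours differs from that of Anders et al. Here we show that Theorem 2 also holds when theirs is loaded. With the constants $e_0=d_0=1$, their specification is
$$
\begin{aligned}
e_i&\Leftrightarrow e_{i-1}\wedge(u_i\ge v_i)&&(1\le i<n),\\
d_i&\Leftrightarrow d_{i-1}\wedge(\bar e_{i-1}\vee v_i\ge u_i)&&(1\le i\le n),
\end{aligned}
$$
with one constraint for each direction of each equivalence. Their order constraint is $d_n\ge1$.

We keep the circuit (8)–(9) and Lemma 5, so only the two subproofs of Lemma 4 need replacing. Outside the support, the specification says $e_i\Leftrightarrow e_{i-1}$ and $d_i\Leftrightarrow d_{i-1}$. Values therefore propagate in both directions across each gap between support positions. Below, $i$ abbreviates $i_j$, and $i_0=0$.

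**Goal (3).** Here $(\vec u,\vec v)=(\vec y,\vec x)$. For $j=1,\dots,k$ we derive by RUP first $d_i\ge1$ and then, if $j<k$, the clause $\bar e_i+\bar s_j\ge1$. For $j=0$, the former is trivial and the latter is the premise $\bar s_0\ge1$.

- Assume $\bar d_i$. The previous unit gives $d_{i-1}$, so the definition of $d_i$ propagates $e_{i-1}$, $y_i$ and $\bar x_i$. Then $e_{i_{j-1}}$ and $\bar s_{j-1}$ follow, and (9) is in conflict.
- Assume $e_i$ and $s_j$. Again $e_{i_{j-1}}$ and $\bar s_{j-1}$ follow. Now (9) propagates $x_i$ and $\bar y_i$, in conflict with the definition of $e_i$.

Finally, $d_{i_k}$ propagates to $d_n$, which proves the goal.

**Goal (4).** Here $(\vec u,\vec v)=(\vec x,\vec y)$. Starting from $d_n\ge1$, derive the units $d_{i_k},\dots,d_{i_1}$ by RUP, using that each $d$-variable implies its predecessor. Then, for $j=1,\dots,k-1$, derive the units $\bar s_j$ and $e_i$. At stage $j$ we have $\bar s_{j-1}$, and $e_{i_{j-1}}$ propagates to $e_{i-1}$.

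- Assume $s_j$. Then (9) propagates $x_i$ and $\bar y_i$. Since $d_i$ is true, its definition is in conflict.
- Assume $\bar e_i$. The definition of $e_i$ propagates $\bar x_i$ and $y_i$, and (9) is in conflict.

For $j=k$ we have $s_k=1$, so the first of these two arguments derives $\bot$.

There are $O(k)$ steps, each of constant size. Each crosses at most one gap, counting the stretches before $i_1$ and after $i_k$ as gaps, and each gap is crossed $O(1)$ times. Hence $O(n)$ propagations suffice. ∎

## References

Anders, M.; Bogaerts, B.; Bogø, B.; Gontier, A.; Koops, W.; McCreesh, C.; Myreen, M. O.; Nordström, J.; Oertel, A.; Rebola-Pardo, A.; and Tan, Y. K. 2026. Faster Certified Symmetry Breaking Using Orders With Auxiliary Variables. In *Proceedings of AAAI 2026*. Extended version: arXiv:2511.16637.

Anders, M.; Codel, C.; and Heule, M. J. H. 2026. Orbitopal Fixing in SAT. arXiv:2601.16855.

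Bogaerts, B.; Gocht, S.; McCreesh, C.; and Nordström, J. 2023. Certified Dominance and Symmetry Breaking for Combinatorial Optimisation. *Journal of Artificial Intelligence Research*, 77. arXiv:2203.12275.

Crawford, J. M.; Ginsberg, M. L.; Luks, E. M.; and Roy, A. 1996. Symmetry-Breaking Predicates for Search Problems. In *Proceedings of KR 1996*.

Devriendt, J.; Bogaerts, B.; Bruynooghe, M.; and Denecker, M. 2016. Improved Static Symmetry Breaking for SAT. In *Proceedings of SAT 2016*.

Elgabou, H. A.; and Frisch, A. M. 2014. Encoding the Lexicographic Ordering Constraint in SAT Modulo Theories. In *Workshop on Constraint Modelling and Reformulation*.

Frisch, A. M.; Hnich, B.; Kiziltan, Z.; Miguel, I.; and Walsh, T. 2006. Propagation Algorithms for Lexicographic Ordering Constraints. *Artificial Intelligence*, 170(10): 803–834.

Gocht, S.; and Nordström, J. 2021. Certifying Parity Reasoning Efficiently Using Pseudo-Boolean Proofs. In *Proceedings of AAAI 2021*. arXiv:2209.12185.

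Kołodziejczyk, L. A.; and Thapen, N. 2024. The Strength of the Dominance Rule. arXiv:2406.13657.
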